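\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\se}{\mathrm{se}}
\newcommand{\one}{\mathbf{1}}

\title{The Uniform Breakdown Point of S-estimators\\ in Linear Models with Many Repeated Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
S-estimators for balanced linear models with a structured covariance matrix have an asymptotic breakdown point that does not depend on the structure. We ask how much of it holds uniformly in the number $k$ of measurements per subject. We bound the maximum bias from above and below, with constants free of $k$, by the largest generalized least squares standard error over Kullback--Leibler balls in the covariance structure. This yields an exact formula for the uniform breakdown point. In mixed effects models for polynomial growth, it is zero for every fixed effect that has a random counterpart, while the other fixed effects lose nothing. For autoregressive errors there is an intermediate threshold, which we find in closed form for every order. For example, at normal AR(1) errors with correlation $0.5$, the bi-weight S-estimator with 50\% breakdown point has uniform breakdown point 10\%. We also determine the best value attainable by choice of the $\rho$-function, and show that the threshold persists for a fixed number of subjects with non-normal errors.
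\end{abstract}

\section{Introduction}

In a longitudinal study each subject contributes a vector of $k$ correlated responses, whose covariance matrix is usually modelled with a few parameters, such as variance components or autoregressive coefficients. S-estimators protect such a fit against outlying subjects. They originate with Rousseeuw and Yohai~\cite{RY}, and were carried over to multivariate location and scatter in~\cite{Davies,L89} and to mixed effects models in~\cite{CVF}. Lopuha\"a, Gares and Ruiz-Gazen~\cite{LGR} developed the theory for general covariance structures. By their Theorem~4, when the subjects share a design matrix and the data are in general position, the asymptotic breakdown point is the tuning constant $r<1/2$, whatever the structure and the true parameters. Efficiencies and gross error sensitivities are studied in~\cite{L24}, and MM-estimators that inherit the breakdown point in~\cite{L22,L25}.

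These results concern a fixed $k$. However, an intercept, a treatment effect or an autocorrelation keeps its meaning when subjects are followed for longer, and a structured covariance is most needed when $k$ is large. This raises the following question: \emph{for which fractions of outlying subjects does the bias of a fixed effect stay bounded as $k$ grows?} We call the critical fraction the uniform breakdown point.

The answer depends on the structure, and on the true parameter as well. Whether the S-estimator rejects or fits a fraction $\epsilon$ of outliers makes a difference of a factor $e^{\Delta(\epsilon)}$ to its scale, for an explicit function $\Delta$, and hence a factor $e^{2k\Delta(\epsilon)}$ to the determinant that it minimizes. It will therefore accept a covariance matrix at Kullback--Leibler divergence $\Delta(\epsilon)$ per measurement from the true one in order to fit the outliers. Let $a^*$ be the smallest divergence per measurement at which the structure allows the fixed effect to drift off. We prove that the uniform breakdown point is determined by
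\[
\Delta(\epsilon^*)=a^*.
\]
The left hand side does not involve the covariance structure, and the right hand side does not involve the estimator. One has $a^*=0$ for a fixed effect with a random counterpart, $a^*=\infty$ for moving average errors, and $a^*=\frac12\log(2/(1+\phi))$ for AR(1) errors with correlation $\phi$.

The closest earlier work is that of Rocke~\cite{Rocke}, who showed that unstructured S-estimators with a $\rho$-function of fixed shape fail to reject distant outliers in high dimension, despite their breakdown point. Maronna and Yohai~\cite{MY} document the resulting growth of the bias by simulation. Neither paper considers structured covariances or a critical fraction of contamination. The ratio $e^{\Delta(\epsilon)}$, and the idea of bounding the bias by comparing two scales, are due to Martin, Yohai and Zamar~\cite{MYZ} in univariate regression. There the bound is attained by leverage points. We contaminate only the responses, so that the lower bound needs a different argument. Breakdown of estimators of an autoregressive coefficient, caused by outliers within a series, is studied in~\cite{GL,DZ}. We are not aware of earlier results on the maximum bias of S-estimators with a structured covariance matrix.

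Section~\ref{sec:model} describes the model and Section~\ref{sec:def} contains the definitions. The bounds on the maximum bias are stated in Section~\ref{sec:bias}. In Section~\ref{sec:bdp} we derive the uniform breakdown point, optimize it over $\rho$, and compute it for the standard structures. Section~\ref{sec:finite} treats a fixed number of subjects and Section~\ref{sec:num} gives numerical values. The proofs are collected in the Appendix.

\section{Balanced models with many repeated measurements}
\label{sec:model}

An observation is a pair $(y,h)$, consisting of a response $y\in\R^k$ and a group label $h\in\{1,\ldots,G\}$. Under the model distribution $P_0$, the label equals $h$ with probability $\pi_h>0$, and
\begin{equation}\label{eq:model}
y=X\beta_{0,h}+\xi\,\Sigma^{1/2}z .
\end{equation}
Here $X$ is a known $k\times q$ matrix of rank $q$, $z\sim N_k(0,I_k)$, $\xi>0$ is a random scale, and $h,\xi,z$ are independent. The $\pi_h$ and the law of $\xi$ do not depend on $k$. Normal errors correspond to $\xi=1$, and multivariate $t_\nu$ errors to $\xi^{-2}\sim\chi^2_\nu/\nu$. The simulation in~\cite{LGR} is of this form with $G=1$, and the data example with $G=2$.

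The covariance structure is a subset $\cV$ of the set $\mathrm{PDS}(k)$ of positive definite symmetric matrices. We write $\lambda_1$ for the largest eigenvalue and impose the following conditions.
\begin{itemize}
\item[(S1)] $\cV$ contains $\Sigma$, is relatively closed in $\mathrm{PDS}(k)$, and is closed under multiplication by positive scalars.
\item[(S2)] Either $\cV$ is convex, or $\lambda_1(V^{-1}\Sigma)\le K\,\tr(V^{-1}\Sigma)/k$ for all $V\in\cV$, with $K$ not depending on $k$.
\end{itemize}
Every linear covariance structure that contains $\Sigma$ satisfies (S1)--(S2). In the examples below the true parameters do not depend on $k$, and $X$ describes a polynomial trend of fixed degree:
\begin{equation}\label{eq:design}
X_{tj}=(t/k)^j,\qquad t=1,\ldots,k,\quad j=0,\ldots,q-1 .
\end{equation}
Then $X^TX/k$ has a positive definite limit. The unit vectors of $\R^q$ are denoted by $e_0,\ldots,e_{q-1}$.

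\begin{example}\label{ex:mixed}
In the linear mixed effects model, $V=\sigma^2I_k+ZDZ^T$, where $Z$ consists of the columns of $X$ with index in a set $J$, $\sigma^2>0$, and $D$ ranges either over all positive semidefinite matrices or over the diagonal ones. This structure is convex.
\end{example}

\begin{example}\label{ex:ar}
For autoregressive errors, $\cV$ consists of the covariance matrices of stationary autoregressions of order at most $p$, where $p\ge1$. The true process is causal with coefficients $\phi_1,\ldots,\phi_p$. This structure is not convex, but it satisfies the second alternative in (S2); see the proof of Corollary~\ref{cor:ar}.
\end{example}

\begin{example}\label{ex:ma}
Two further convex structures are (a) the covariance matrices of moving averages of order at most $p$, and (b) all positive definite Toeplitz matrices. In both cases we let the true process have a positive continuous spectral density.
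\end{example}

\section{Definitions}
\label{sec:def}

\subsection{S-functional}
We use the following condition on the function $\rho$.
\begin{itemize}
\item[(R)] $\rho$ is even and twice continuously differentiable, $\rho(0)=0$, and $\rho$ is strictly increasing on $[0,1]$ and equal to $1$ on $[1,\infty)$.
\end{itemize}
The standard example is Tukey's bi-weight, $\rho(s)=1-(1-s^2)^3$ for $|s|\le1$. Put $\|y\|_V=(y^TV^{-1}y/k)^{1/2}$ and fix $0<r<1$. The S-functional at a distribution $P$ is any solution of
\begin{equation}\label{eq:S}
\min_{\beta,V}\ \det V\qquad\text{subject to}\qquad
\int\rho\big(\|y-X\beta_h\|_V\big)\,dP(y,h)\le r,
\end{equation}
over $\beta=(\beta_1,\ldots,\beta_G)\in(\R^q)^G$ and $V\in\cV$. The S-estimator is the S-functional at the empirical measure. Rescaling the argument of $\rho$ multiplies $V$ by a constant and does not affect $\beta$. Hence~\eqref{eq:S} gives the same fixed effects as the definition in~\cite{LGR}, in which the cut-off is tuned for each $k$. The shape of $\rho$ and the constant $r$ are kept fixed throughout.

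\subsection{Maximum bias and uniform breakdown point}
We consider fractions of contamination
\[
0<\epsilon<\epsilon_0=\min\big\{r,\ (1-r)\min_h\pi_h\big\}.
\]
The second term prevents the outliers from taking over a whole group. For $G=1$ and $r\le 1/2$ we have $\epsilon_0=r$, the ordinary asymptotic breakdown point. Let $\mathcal S_k(\epsilon)$ be the set of all solutions of~\eqref{eq:S} at all distributions $(1-\epsilon)P_0+\epsilon Q$, with $Q$ arbitrary. For $\ell\in\R^q$, the maximum bias is
\[
B_k(\ell,\epsilon)=\sup_{(\beta,V)\in\mathcal S_k(\epsilon)}\ \max_h|\ell^T(\beta_h-\beta_{0,h})|.
\]
For a sequence of models indexed by $k$, the \emph{uniform breakdown point} is
\[
\epsilon^*(\ell)=\sup\Big\{\epsilon\in(0,\epsilon_0):\ \limsup_{k\to\infty}B_k(\ell,\epsilon)<\infty\Big\},
\]
with $\sup\emptyset=0$. Thus $\epsilon^*(\ell)=\epsilon_0$ means that nothing is lost in this range by letting $k$ grow.

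\section{Maximum bias}
\label{sec:bias}

The function $g(s)=\E\rho(s\xi)$ is continuous on $[0,\infty)$, runs from $0$ to $1$, and is strictly increasing as long as it is below $1$. Define
\begin{equation}\label{eq:Delta}
s_1=g^{-1}\Big(\frac{r-\epsilon}{1-\epsilon}\Big),\qquad
s_2=g^{-1}\Big(\frac{r}{1-\epsilon}\Big),\qquad
\Delta(\epsilon)=\log\frac{s_2}{s_1}.
\end{equation}
Then $\Delta$ is continuous and strictly increasing on $[0,\epsilon_0)$, with $\Delta(0)=0$.

The covariance structure enters through the compact sets
\[
\cV(a)=\big\{V\in\cV:\ \tr(V^{-1}\Sigma)\le k,\ \det V\le e^{2ka}\det\Sigma\big\},\qquad a\ge0 .
\]
Up to scalar multiples these are Kullback--Leibler balls. Indeed, the divergence of $N_k(0,\Sigma)$ relative to $N_k(0,V)$ is $\frac12\{\tr(V^{-1}\Sigma)-k+\log(\det V/\det\Sigma)\}$. It is at most $ka$ on $\cV(a)$, and every $V\in\cV$ with divergence at most $ka$ has a multiple in $\cV(a)$. Finally, let
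\begin{equation}\label{eq:se}
\se(\ell,V)=\max\{\ell^Tb:\|Xb\|_V\le1\}=\sqrt{k\,\ell^T(X^TV^{-1}X)^{-1}\ell},
\qquad
\omega_k(\ell,a)=\max_{V\in\cV(a)}\se(\ell,V).
\end{equation}
The first quantity is $\sqrt k$ times the generalized least squares standard error for one subject with covariance matrix $V$.

\begin{theorem}\label{th:main}
Suppose that (R) and (S1)--(S2) hold. Let $0<\epsilon<\epsilon_0$ and $0\le a<\Delta(\epsilon)<a'$. There exist $k_0$ and $0<c<C<\infty$, depending only on $\rho,r,\epsilon,a,a',K$, the $\pi_h$ and the law of $\xi$, such that for $k\ge k_0$ problem~\eqref{eq:S} has a solution at every $(1-\epsilon)P_0+\epsilon Q$, and the following holds.
\begin{enumerate}
\item[(i)] For all $\ell\in\R^q$,
\[
c\,\omega_k(\ell,a)\le B_k(\ell,\epsilon)\le C\,\omega_k(\ell,a').
\]
\item[(ii)] For all $v\in\R^k$,
\[
c\max_{W\in\cV(a)}v^TWv\ \le\sup_{(\beta,V)\in\mathcal S_k(\epsilon)}v^TVv\ \le\ C\max_{W\in\cV(a')}v^TWv .
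\]
\end{enumerate}
The lower bound in (i) is achieved by a $Q$ with at most two atoms, located in any one prescribed group. At this $Q$, every solution has at least the stated bias in that group and no bias in the other groups.
\end{theorem}

For convex structures the constants do not depend on $X$, $\Sigma$ or $\cV$ at all. By the last statement, bounds of the form (i) also hold for differences between groups, such as treatment effects, and they cannot be avoided by a good choice among multiple solutions. Note also that the bias is finite for each $k\ge k_0$, so the ordinary breakdown point does not detect any of the behavior described below.

\section{Global robustness: the uniform breakdown point}
\label{sec:bdp}

\subsection{The general case}
For a sequence of models, define
\[
a^*(\ell)=\inf\Big\{a\ge0:\ \limsup_{k\to\infty}\omega_k(\ell,a)=\infty\Big\}\in[0,\infty].
\]
Since $\omega_k(\ell,a)$ is non-decreasing in $a$, Theorem~\ref{th:main} has the following immediate consequence.

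\begin{corollary}\label{cor:bdp}
Suppose that (R) and (S1)--(S2) hold. As $k\to\infty$, $B_k(\ell,\epsilon)$ is bounded if $\Delta(\epsilon)<a^*(\ell)$ and unbounded if $\Delta(\epsilon)>a^*(\ell)$. Hence
\[
\epsilon^*(\ell)=\sup\{\epsilon\in[0,\epsilon_0):\Delta(\epsilon)\le a^*(\ell)\}.
\]
\end{corollary}

When $G=1$ and $r\le1/2$, we have $\Delta(\epsilon)\to\infty$ as $\epsilon\uparrow r$. The breakdown point $r$ then holds uniformly if and only if $a^*(\ell)=\infty$. Because $a^*(\ell)$ does not depend on the estimator, we can also optimize over the latter.

\begin{theorem}\label{th:opt}
Suppose that (S1)--(S2) hold and $G=1$. Let $L=\sup_x\PP(x<\log\xi<x+a^*(\ell))$. The supremum of $\epsilon^*(\ell)$ over all $\rho$ satisfying (R) and all $0<r<1$ equals $L/(1+L)$.
\end{theorem}

The supremum is approached by functions close to a jump, as in the minimax bias theory of~\cite{MZ,MYZ}. If $0<a^*(\ell)<\infty$, a steep $\rho$ brings the uniform breakdown point arbitrarily close to $1/2$ for normal errors, in line with the recommendation in~\cite{Rocke}. For multivariate $t$ errors $L<1$, so the uniform breakdown point stays away from $1/2$ for every $\rho$.

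\subsection{Linear mixed effects models}

\begin{corollary}\label{cor:mixed}
Consider Example~\ref{ex:mixed} and suppose that (R) holds.
\begin{enumerate}
\item[(i)] If $j\notin J$, then $\epsilon^*(e_j)=\epsilon_0$.
\item[(ii)] If $j\in J$, then $\epsilon^*(e_j)=0$, and $k^{-1}\log B_k(e_j,\epsilon)\to\Delta(\epsilon)$ for all $0<\epsilon<\epsilon_0$.
\end{enumerate}
\end{corollary}

In a random intercept model, for instance, the slope is fully protected and the intercept is not protected at all. Part (ii) holds even when the true variance of the random effect is zero. Adding a superfluous random slope thus lowers the uniform breakdown point of the slope from $\epsilon_0$ to zero.

\subsection{Errors generated by a time series}

\begin{corollary}\label{cor:ar}
Consider Example~\ref{ex:ar} and suppose that (R) holds. For every $j$,
\begin{equation}\label{eq:astar}
a^*(e_j)=a^*=\frac12\log\Big(1+\frac1T\Big),
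\qquad\text{where}\quad
T=p+\frac{2\sum_{i=1}^pi\phi_i}{1-\sum_{i=1}^p\phi_i}>0 .
\end{equation}
If $\Delta(\epsilon)>a^*$, the intercept satisfies $k^{-1}\log B_k(e_0,\epsilon)\to\Delta(\epsilon)-a^*$.
\end{corollary}

The proof shows that $e^{2a^*}$ is the factor by which the one-step prediction variance increases when the autoregression is forced to have a root at one. Breakdown occurs as soon as the outliers make this worthwhile. For $p=1$ the factor is $2/(1+\phi_1)$. Each superfluous lag adds one to $T$ and lowers the threshold.

\begin{corollary}\label{cor:ma}
Consider Example~\ref{ex:ma} and suppose that (R) holds. In case (a), $\epsilon^*(e_j)=\epsilon_0$ for all $j$. In case (b), $\epsilon^*(e_0)=0$ and $k^{-1}\log B_k(e_0,\epsilon)\to\Delta(\epsilon)$ for all $0<\epsilon<\epsilon_0$.
\end{corollary}

\begin{remark}
These losses are caused by the S-criterion, and other estimators avoid them. In all three examples $\lambda_1(\Sigma)=O(k)$, so the least squares coefficients of a single subject are bounded in probability. For $\epsilon<\epsilon_0$ the outliers form a minority in each group. The coordinatewise median of these coefficients within a group therefore has a maximum bias that is bounded in $k$.
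\end{remark}

\section{A fixed number of subjects}
\label{sec:finite}

With a structured covariance the S-estimator may exist for $n\le k$ subjects, a situation not covered by~\cite[Theorem~4]{LGR}. For the two most common structures we show that the threshold is the same when $n$ is fixed, and that it does not depend on ellipticity.

Take $G=1$ and $X=\one$, the vector of ones. For $i=1,\ldots,n$, let $(u_{it})_{t\ge1}$ be stationary ergodic sequences with mean zero, a common finite positive variance and a common lag-one correlation $\phi\in(-1,1)$. We consider two cases.
\begin{itemize}
\item[(A)] $y_{it}=\beta_0+u_{it}$, the AR(1) structure is fitted, and $a^*=\frac12\log(2/(1+\phi))$.
\item[(B)] $y_{it}=\beta_0+b_i+u_{it}$ with arbitrary $b_1,\ldots,b_n$, the structure $V=\sigma^2I_k+\sigma_1^2\one\one^T$ is fitted, and $a^*=0$.
\end{itemize}
Let $B_{k,m}$ be the supremum of $|\beta-\beta_0|$ over all S-estimates for all samples obtained by replacing $m$ of the $n$ subjects.

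\begin{theorem}\label{th:finite}
Suppose that (R) holds, with $\rho''(0)>0$ and $\rho'>0$ on $(0,1)$. Let $1\le m<n\min(r,1-r)$, and define $\Delta$ by~\eqref{eq:Delta} with $g=\rho$. In cases (A) and (B), with probability one, the S-estimate exists at all these samples for large $k$, and
\begin{enumerate}
\item[(i)] if $\Delta(m/n)<a^*$, then $B_{k,m}=O(1)$;
\item[(ii)] if $\Delta(m/n)>a^*$, then $k^{-1}\log B_{k,m}\to\Delta(m/n)-a^*$.
\end{enumerate}
\end{theorem}

In the random intercept model a single subject is therefore enough to cause a bias that is exponential in $k$.

\section{Numerical illustration}
\label{sec:num}

For normal errors and the bi-weight,
\[
e^{2\Delta(\epsilon)}=\frac{(1-\epsilon)^{1/3}-(1-r-\epsilon)^{1/3}}{(1-\epsilon)^{1/3}-(1-r)^{1/3}} .
\]
Let $G=1$ and $r=1/2$, and let the true errors be AR(1) with correlation $\phi$. Corollaries~\ref{cor:bdp} and~\ref{cor:ar} give the following uniform breakdown points.
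\begin{center}
\begin{tabular}{l|ccccc}
$\phi$ & 0 & 0.3 & 0.5 & 0.7 & 0.9\\ \hline
AR(1) fitted & 0.21 & 0.14 & 0.10 & 0.06 & 0.02\\
AR(2) fitted & 0.14 & 0.10 & 0.08 & 0.05 & 0.02
\end{tabular}
\end{center}
For $t_4$ errors with $\phi=0.5$ and an AR(1) fit, the best value over all $\rho$ and $r$ in Theorem~\ref{th:opt} is about $0.13$. In Corollary~\ref{cor:mixed}(ii), the exponent $\Delta(0.1)=0.143$ amounts to a doubling of the maximum bias with about every five additional measurements.

These figures are limits as $k\to\infty$, and we have not determined how quickly they are approached. Our results do not cover MM-estimators or $\rho$-functions whose shape changes with $k$.

\appendix
\section{Proofs and technical lemmas}

Until the end of the proof of Theorem~\ref{th:main} we assume that $\beta_{0,h}=0$ and $\Sigma=I_k$. This is achieved by replacing $y$, $X$, $V$ and $v$ by $\Sigma^{-1/2}(y-X\beta_{0,h})$, $\Sigma^{-1/2}X$, $\Sigma^{-1/2}V\Sigma^{-1/2}$ and $\Sigma^{1/2}v$. The structure changes, but (S1)--(S2) and all quantities in the theorem are preserved. Constants and $o(1)$ terms in this part depend only on the quantities listed in the theorem. Matrix inequalities refer to the positive semidefinite order. Put
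\[
s(V)=(\det V)^{-1/(2k)},\qquad \bar s(V)=(\tr V^{-1}/k)^{1/2},
\]
\[
R(\mu,V)=\E\rho(\|\xi z-\mu\|_V),\qquad \bar R(\beta,V)=\sum_h\pi_hR(X\beta_h,V).
\]
Then $s(V)\le\bar s(V)$, the S-functional maximizes $s(V)$, and $\cV(a)=\{V\in\cV:\bar s(V)\le1,\ s(V)\ge e^{-a}\}$. Let $H=\frac12\sup|\rho''|$. Since $\rho(s)\le Hs^2$, we have $H\ge1$.

\begin{lemma}\label{lem:R}
(i) $R(0,V)\le R(\mu,V)\le R(0,V)+H\|\mu\|_V^2$, and the first inequality is strict for $\mu\ne0$.

(ii) For every $b<1$ there is an $M$, not depending on $k$, such that $R(\mu,V)\le b$ implies $\bar s(V)\le M$ and $\|\mu\|_V\le M$.
\end{lemma}

\begin{proof}
(i) Given $\xi$, the variable $\|\xi z-\mu\|_V^2$ is distributed as a positive combination of independent variables $(z_j-\nu_j)^2$, each of which is strictly stochastically increasing in $|\nu_j|$. This gives the first inequality, a case of Anderson's inequality~\cite{And}. The Hessian of $x\mapsto\rho(\|x\|)$ has eigenvalues $\rho''(\|x\|)$ and $\rho'(\|x\|)/\|x\|$, which are bounded by $2H$, and its gradient is odd and bounded. The second inequality follows by taking expectations in a Taylor expansion.

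(ii) By (i), $R(0,V)\le b$. Using $\prod_j(1+x_j)\ge1+\sum_jx_j$ for $x_j\ge0$, we find
\[
1-b\le\PP(\xi\|z\|_V<1)\le e\,\E\exp(-\xi^2\|z\|_V^2)\le e\,\E\big(1+2\xi^2\bar s(V)^2\big)^{-1/2}.
\]
The right hand side tends to zero as $\bar s(V)\to\infty$, so $\bar s(V)$ is bounded. If $\|\mu\|_V>1$, Markov's inequality given $\xi$ yields
\[
1-b\le\PP(\xi\|z\|_V>\|\mu\|_V-1)\le\E\min\Big\{1,\frac{\xi\bar s(V)}{\|\mu\|_V-1}\Big\},
\]
which bounds $\|\mu\|_V$.
\end{proof}

The distances $\|z\|_V$ need not concentrate when $V$ has a few very small eigenvalues. Condition (S2) allows us to remove these at negligible cost.

\begin{lemma}\label{lem:reg}
Fix $M$. For every $V\in\cV$ with $\bar s(V)\le M$ there is a $\tilde V\in\cV$ such that, uniformly in $V$,
\[
\tilde V\ge V,\qquad s(\tilde V)\ge(1-o(1))s(V),\qquad R(0,\tilde V)=g(\bar s(\tilde V))+o(1).
\]
\end{lemma}

\begin{proof}
If $\cV$ is convex, take $\tilde V=V+k^{-1/2}I_k$. Then $\log\det\tilde V-\log\det V\le k^{-1/2}\tr V^{-1}\le M^2\sqrt k$ and $\lambda_1(\tilde V^{-1})\le\sqrt k$. Otherwise take $\tilde V=V$, so that $\lambda_1(\tilde V^{-1})\le KM^2$. In both cases $\|z\|^2_{\tilde V}$ has mean $\bar s(\tilde V)^2$ and variance
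\[
2\,\tr(\tilde V^{-2})/k^2\le2M^2\lambda_1(\tilde V^{-1})/k=o(1).
\]
It remains to note that $R(0,\tilde V)=\E g(\|z\|_{\tilde V})$ and that $x\mapsto g(\sqrt x)$ is bounded and uniformly continuous.
\end{proof}

Since $R(0,V)\ge R(0,\tilde V)$ and $\bar s(\tilde V)\ge s(\tilde V)$, the lemma shows that for fixed $M$ and $s>0$,
\begin{equation}\label{eq:low}
R(0,V)\ge g(s)-o(1)\quad\text{for all $V\in\cV$ with $s(V)\ge s$ and $\bar s(V)\le M$.}
\end{equation}

\begin{lemma}\label{lem:C}
Let $s_0<s_1$ be sufficiently close to $s_1$, and let
\[
\cC=\{(\beta,V):V\in\cV,\ s(V)\ge s_0,\ (1-\epsilon)\bar R(\beta,V)\le r\}.
\]
There is an $M$ such that, for large $k$, $\bar s(V)\le M$ and $\max_h\|X\beta_h\|_V\le M$ on $\cC$. Moreover, $\cC$ is compact, \eqref{eq:S} has a solution at every $(1-\epsilon)P_0+\epsilon Q$, and $\mathcal S_k(\epsilon)\subset\cC$.
\end{lemma}

\begin{proof}
On $\cC$ we have $R(0,V)\le\bar R(\beta,V)\le g(s_2)<1$, so $\bar s(V)$ is bounded by Lemma~\ref{lem:R}. Bounding the terms of $\bar R$ for the other groups from below by Lemma~\ref{lem:R}(i) and~\eqref{eq:low}, we obtain
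\[
R(X\beta_h,V)\le g(s_0)+\frac{g(s_2)-g(s_0)}{\pi_h}+o(1).
\]
For $s_0=s_1$ the leading terms add up to $(r-\epsilon+\epsilon/\pi_h)/(1-\epsilon)$, which is less than $1$ because $\epsilon<\epsilon_0$. This remains so for $s_0$ close to $s_1$, and Lemma~\ref{lem:R}(ii) bounds $\|X\beta_h\|_V$.

For fixed $k$, the bounds on $s(V)$ and $\bar s(V)$ keep the eigenvalues of $V$ away from zero and infinity. Hence $\beta$ is bounded, and $\cC$ is compact by (S1). At $(0,s_0^{-2}I_k)$ the integral in~\eqref{eq:S} is at most $(1-\epsilon)g(s_0)+\epsilon+o(1)<r$. The feasible points with $s(V)\ge s_0$ therefore form a non-empty closed subset of $\cC$, on which $s(V)$ attains its maximum.
\end{proof}

\paragraph*{Proof of Theorem~\ref{th:main}}
\begin{proof}
\emph{Step 1: upper bounds.}
Choose $s_0$ as in Lemma~\ref{lem:C} and $s_3>s_2$ such that $\log(s_3/s_0)<a'$. Let $(\beta,V)\in\cC$. By Lemma~\ref{lem:reg},
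\[
g(\bar s(\tilde V))\le R(0,V)+o(1)\le g(s_2)+o(1),
\]
so $\bar s(\tilde V)\le s_3$ for large $k$. The matrix $W=s_3^2\tilde V$ has $\bar s(W)\le1$ and $s(W)\ge(1-o(1))s_0/s_3\ge e^{-a'}$. Thus $W\in\cV(a')$ and $V\le s_3^{-2}W$. This proves the upper bound in (ii). The one in (i) follows from $|\ell^T\beta_h|\le M\,\se(\ell,V)\le M\,\se(\ell,W)/s_3$.

\emph{Step 2: a competitor with a small determinant.}
Choose $s_1<s'<s''<s_2$ with $\log(s''/s')>a$, and put
\[
\eta=\tfrac12(1-\epsilon)\min\{g(s')-g(s_1),\ g(s_2)-g(s'')\}\in(0,\epsilon).
\]
By Lemma~\ref{lem:R}(i) and~\eqref{eq:low}, for large $k$,
\begin{equation}\label{eq:gap}
(1-\epsilon)\bar R(\beta,V)\ge r-\epsilon+\eta\quad\text{for all $(\beta,V)\in\cC$ with $s(V)\ge s'$.}
\end{equation}
Let $W\in\cV(a)$. The matrix $W/(s'')^2$ has $\bar s\le s''$ and $s\ge s''e^{-a}>s'$. Lemma~\ref{lem:reg} turns it into a $V_1\in\cV$ such that, for large $k$,
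\begin{equation}\label{eq:V1}
V_1\ge W/(s'')^2,\qquad s(V_1)\ge s',\qquad(1-\epsilon)R(0,V_1)\le r-\tfrac32\eta .
\end{equation}

\emph{Step 3: lower bound in (ii).}
Let $y_0$ maximize $v^Ty$ subject to $\|y\|^2_{V_1}\le\eta/H$, and let $Q$ be the point mass at $(y_0,1)$. By~\eqref{eq:V1}, the pair $(0,V_1)$ is feasible. Every solution $(\beta,V)$ thus has $s(V)\ge s'$, and~\eqref{eq:gap} forces $\|y_0-X\beta_1\|_V<1$. Hence $\|y_0\|_V\le1+M$ and
\[
(\eta/H)\,k\,v^TV_1v=(v^Ty_0)^2\le(1+M)^2\,k\,v^TVv .
\]
Together with~\eqref{eq:V1}, this is the required bound.

\emph{Step 4: a variational problem for the contamination.}
To prove the lower bound in (i) we must show that the outliers also move $\beta$. Assume that $\ell\neq0$ and that the prescribed group is the first. We will put mass $\epsilon-\tau$ at a point $X\gamma$ and mass $\tau$ very far away. The pair $(\gamma,\tau)$ is selected by a penalized maximization, in the spirit of~\cite{Eke}.

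Let $\cA$ be the set of all $(\beta,V,\gamma,\tau)$ with $V\in\cV$, $s(V)\ge s'$, $\gamma\in\R^q$, $0\le\tau\le\epsilon$ and
\begin{equation}\label{eq:A}
(1-\epsilon)\bar R(\beta,V)+(\epsilon-\tau)\rho\big(\|X(\gamma-\beta_1)\|_V\big)+\tau\le r .
\end{equation}
On $\cA$ we have $(\beta,V)\in\cC$, so~\eqref{eq:gap} gives
\begin{equation}\label{eq:acc}
(\epsilon-\tau)\Big\{1-\rho\big(\|X(\gamma-\beta_1)\|_V\big)\Big\}\ge\eta .
\end{equation}
In particular, both factors are at least $\eta$, $\|X(\gamma-\beta_1)\|_V<1$, and $\cA$ is compact.

Choose $W$ in Step 2 with $\se(\ell,W)=\omega_k(\ell,a)$. Let $b$ maximize $\ell^Tb$ subject to $\|Xb\|^2_{V_1}\le\eta/(2H)$, and put $\Lambda=\ell^Tb$. By~\eqref{eq:V1},
\begin{equation}\label{eq:Lambda}
\Lambda\ge\sqrt{\eta/(2H)}\ \omega_k(\ell,a)/s''.
\end{equation}
On the part of $\cA$ where $\ell^T\gamma>0$, consider
\[
F=\tau-\frac{\eta\Lambda}{2\,\ell^T\gamma}.
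\]
By Lemma~\ref{lem:R}(i) and~\eqref{eq:V1}, the point with $\beta=(b,0,\ldots,0)$, $V=V_1$, $\gamma=b$ and $\tau=\eta$ belongs to $\cA$. There $F=\eta/2$. Since $F\to-\infty$ as $\ell^T\gamma\downarrow0$, the function $F$ attains a positive maximum.

\emph{Step 5: every maximizer is biased.}
Let $(\beta,V,\gamma,\tau)$ be any maximizer, and put
\[
x=\ell^T\gamma,\qquad\theta=\frac{\eta\Lambda}{2x},\qquad\lambda=\frac{\eta\theta}{4H},\qquad w=\gamma-\beta_1 .
\]
Since $F>0$, we have $0<\theta<\tau<1$ and $0<\lambda<1$. Keep $V$ and move to
\[
\beta'=(\lambda w,0,\ldots,0),\qquad\gamma'=(1+\lambda)w,\qquad\tau'=\tau-\lambda\theta/4>0 .
\]
By Lemma~\ref{lem:R}(i) and $\|Xw\|_V<1$,
\[
\bar R(\beta',V)\le R(0,V)+H\lambda^2\le\bar R(\beta,V)+\eta\lambda\theta/4 .
\]
Because $\gamma'-\beta_1'=w$, the sum of the last two terms on the left hand side of~\eqref{eq:A} decreases by $(\tau-\tau')\{1-\rho(\|Xw\|_V)\}\ge\eta\lambda\theta/4$. The new point therefore lies in $\cA$. If $\ell^Tw>0$, maximality gives
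\[
\tau-\frac{\lambda\theta}4-\frac{\theta x}{(1+\lambda)\ell^Tw}\le\tau-\theta,
\]
and hence
\[
\ell^Tw\le\frac{x}{(1+\lambda)(1-\lambda/4)}\le\frac{x}{1+\lambda/2}\le x\Big(1-\frac\lambda3\Big).
\]
The last bound is trivial if $\ell^Tw\le0$. In either case
\begin{equation}\label{eq:biased}
\ell^T\beta_1=x-\ell^Tw\ge\frac{\lambda x}3=\frac{\eta^2\Lambda}{24H}.
\end{equation}
Furthermore, $\beta_h=0$ for $h\ne1$. Otherwise, replacing $\beta_h$ by zero would make~\eqref{eq:A} strict, by Lemma~\ref{lem:R}(i). As $\tau\le\epsilon-\eta$ by~\eqref{eq:acc}, we could then increase $\tau$ and hence $F$.

\emph{Step 6: every S-solution is a maximizer.}
Fix a maximizer $(\beta,V,\gamma,\tau)$. Since $\cC$ is compact, there is a $y_\infty$ with $\|y_\infty-X\beta_1^\circ\|_{V^\circ}\ge1$ for all $(\beta^\circ,V^\circ)\in\cC$. Let $\epsilon Q$ have mass $\epsilon-\tau$ at $(X\gamma,1)$ and mass $\tau$ at $(y_\infty,1)$. On $\cC$, the constraint in~\eqref{eq:S} is then exactly~\eqref{eq:A}, so $(\beta,V)$ is feasible. Any solution $(\beta^*,V^*)$ lies in $\cC$, satisfies~\eqref{eq:A}, and has $s(V^*)\ge s(V)\ge s'$. Thus $(\beta^*,V^*,\gamma,\tau)\in\cA$. This point is also a maximizer, because $F$ depends only on $(\gamma,\tau)$. Step 5 applies to it, and~\eqref{eq:biased} and~\eqref{eq:Lambda} complete the proof.
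\end{proof}

\paragraph*{Proof of Theorem~\ref{th:opt}}
\begin{proof}
Let $\zeta$ be independent of $\xi$ with distribution function $\rho$ on $[0,1]$, so that $g(s)=\PP(\zeta\le s\xi)$. If $0<\epsilon<\epsilon^*(\ell)$, then $\Delta(\epsilon)<a^*(\ell)$ by Corollary~\ref{cor:bdp}. Conditioning on $\zeta$ gives
\[
\frac{\epsilon}{1-\epsilon}=g(s_2)-g(s_1)=\PP(\zeta/s_2\le\xi<\zeta/s_1)\le L .
\]
Conversely, let $0<\epsilon/(1-\epsilon)<L$. There are $0<s_1<s_3$ with $\log(s_3/s_1)<a^*(\ell)$ and $\PP(1/s_3\le\xi<1/s_1)>\epsilon/(1-\epsilon)$. The powers of the bi-weight satisfy (R) and converge pointwise to the indicator of $\{|s|\ge1\}$. For a high enough power we thus have $g(s_3)-g(s_1)>\epsilon/(1-\epsilon)$. Put $r=\epsilon+(1-\epsilon)g(s_1)$. Then $r>\epsilon$ and $r/(1-\epsilon)<g(s_3)\le1$. Hence $\epsilon<\epsilon_0$, the number $s_1$ agrees with~\eqref{eq:Delta}, and $s_2<s_3$. It follows that $\Delta(\epsilon)<a^*(\ell)$ and $\epsilon^*(\ell)\ge\epsilon$.
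\end{proof}

We now return to the original coordinates, and allow constants to depend on the true parameters. For the design~\eqref{eq:design} and $x=Xe_j$, definition~\eqref{eq:se} gives
\begin{equation}\label{eq:sebounds}
\frac{k}{x^TV^{-1}x}\le\se(e_j,V)^2\le C\lambda_1(V).
\end{equation}
In all three examples $\tr\Sigma=O(k)$, so that $\lambda_1(\Sigma)=O(k)$ and $(\det\Sigma)^{1/k}=O(1)$. The smallest eigenvalue of $\Sigma$ is bounded away from zero.

\paragraph*{Proof of Corollary~\ref{cor:mixed}}
\begin{proof}
(i) The vector $w=X(X^TX)^{-1}e_j$ satisfies $X^Tw=e_j$, $Z^Tw=0$ and $k\|w\|^2=O(1)$. By the Gauss--Markov inequality, $\se(e_j,V)^2\le k\,w^TVw\le C\sigma^2$. Since $\sigma^{2k}\le\det V$, the parameter $\sigma^2$ is bounded on $\cV(a)$, uniformly in $k$. Hence $a^*(e_j)=\infty$.

(ii) Let $x=Xe_j$ and $V=\Sigma+\lambda xx^T$, where $1+\lambda x^T\Sigma^{-1}x=e^{2ka}$. Then $V\in\cV(a)$ and $x^TV^{-1}x=e^{-2ka}x^T\Sigma^{-1}x\le Cke^{-2ka}$. By~\eqref{eq:sebounds}, $\omega_k(e_j,a)\ge ce^{ka}$.

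For any $V\in\cV(a)$, the eigenvalues of $V^{-1}\Sigma$ have sum at most $k$ and product at least $e^{-2ka}$. The product of any $k-1$ of them is at most $(k/(k-1))^{k-1}\le e$, so each is at least $e^{-2ka-1}$. Thus $V\le e^{2ka+1}\Sigma$ and $\omega_k(e_j,a)\le C\sqrt k\,e^{ka}$. Now apply Theorem~\ref{th:main} and let $a$ and $a'$ tend to $\Delta(\epsilon)$.
\end{proof}

\paragraph*{Proof of Corollary~\ref{cor:ar}}
\begin{proof}
We may assume that the true process $u_t$ has innovation variance one, so that $\det\Sigma$ is constant for $k\ge p$. Let $V\in\cV$ have innovation variance $\sigma^2$ and autoregressive polynomial $\alpha(z)=\sum_{i=0}^p\alpha_iz^i$, with $\alpha_0=1$. We use the prediction error decomposition (see~\cite[Chapters 5 and 8]{BD})
\begin{equation}\label{eq:ped}
x^TV^{-1}x=\sum_{t=1}^k\frac{d_t(x)^2}{v_{t-1}},\qquad\det V=\prod_{t=1}^kv_{t-1}.
\end{equation}
Here $d_t(x)$ is $x_t$ minus its best linear predictor under $V$ from the preceding coordinates, and the prediction variances satisfy $v_0\ge\cdots\ge v_p=v_{p+1}=\cdots=\sigma^2$. For $t>p$ we have $d_t(x)=\sum_i\alpha_ix_{t-i}$. Prediction error polynomials have no zeros in the closed unit disc, so the absolute values of the coefficients of each $d_t$ add up to at most $2^p$.

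Let $f(\alpha)=\mathrm{Var}(\sum_i\alpha_iu_{t-i})\ge1$. From~\eqref{eq:ped},
\begin{equation}\label{eq:trace}
(k-p)f(\alpha)\le\sigma^2\tr(V^{-1}\Sigma)\le kf(\alpha)+C,\qquad\sigma^2\lambda_1(V^{-1})\le C .
\end{equation}
As $\lambda_1(\Sigma)$ is bounded, (S2) follows. Condition (S1) holds because $\cV$ consists of the positive definite Toeplitz matrices whose partial autocorrelations vanish beyond lag $p$.

\emph{The cost of a unit root.}
Let $\alpha^0(z)=1-\sum_i\phi_iz^i$ be the true polynomial, $S=\alpha^0(1)>0$, and $\Gamma$ the covariance matrix of $(u_1,\ldots,u_p)$. Take $V=\Sigma$ and $k=2p$ in~\eqref{eq:ped}. On the one hand, $\one^T\Sigma^{-1}\one=\one^T\Gamma^{-1}\one+pS^2$. On the other hand, differentiation at $x=\one$ shows that entry $k-j$ of $\Sigma^{-1}\one$ equals $S\sum_{i\le j}\alpha_i^0$, for $0\le j<p$. By time reversal the first $p$ entries have the same sum as the last $p$. Hence
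\[
\one^T\Gamma^{-1}\one=2S\sum_{i=0}^p(p-i)\alpha_i^0-pS^2=S^2T,
\]
and in particular $T>0$. With $\delta=(\alpha_i-\alpha_i^0)_{i=1}^p$ we have $f(\alpha)=1+\delta^T\Gamma\delta$, for any polynomial $\alpha$ of degree at most $p$ with $\alpha_0=1$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:CS}
f(\alpha)\ge1+\frac{(1-\alpha(1)/S)^2}{T},
\end{equation}
with equality when $\delta$ is proportional to $\Gamma^{-1}\one$. The minimum of $f$ subject to $\alpha(1)=0$ is therefore $e^{2a^*}$, with $a^*$ as in~\eqref{eq:astar}.

\emph{Upper bound.}
Fix $a_1<a^*$ and let $V\in\cV(a)$. Then $\sigma^{2k}\le v_0\sigma^{2(k-1)}\le\det V\le Ce^{2ka}$, and $\sigma^2\ge(1-p/k)f(\alpha)$ by~\eqref{eq:trace}.

Suppose first that $f(\alpha)\le e^{2a_1}$. By~\eqref{eq:CS}, $\alpha(1)$ is bounded away from zero. For $x=Xb$ and $t>p$ we have $d_t(x)=\alpha(1)x_t+O(\|b\|/k)$. Since $\sigma$ is bounded, \eqref{eq:ped} gives $X^TV^{-1}X\ge ckI_q$ for large $k$, so $\se(e_j,V)$ is bounded. When $a<a_1$, this case covers all of $\cV(a)$ for large $k$. Thus $a^*(e_j)\ge a^*$.

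If instead $f(\alpha)>e^{2a_1}$, then $v_0\le Ce^{2k(a-a_1)}$, and $\lambda_1(V)\le\tr V=kv_0$. Using~\eqref{eq:sebounds} and letting $a_1\uparrow a^*$, we obtain $\limsup k^{-1}\log\omega_k(e_j,a)\le a-a^*$ for $a>a^*$.

\emph{Lower bound.}
Let $a>a^*$. Choose $0<\tau<a-a^*$ and $\sigma$ with $a^*<\log\sigma<a-\tau$. The minimizer of $f$ subject to $\alpha(1)=0$ is $(1-z)\chi(z)$, where $\chi$ is the prediction error polynomial of order $p-1$ of the process $u_t-u_{t-1}$. Hence $\chi$ has no zeros in the closed unit disc. Let $V\in\cV$ have innovation variance $\sigma^2$ and polynomial $\alpha(z)=(1-\varphi z)\chi(z)$, where $\varphi>0$ and $1-\varphi^2=e^{-2k\tau}$. Then $f(\alpha)\to e^{2a^*}<\sigma^2$, so $\tr(V^{-1}\Sigma)\le k$ for large $k$.

Let $U$ be the AR(1) covariance matrix with coefficient $\varphi$ and innovation variance one. Comparison of the spectral densities gives $cU\le V\le CU$. Consequently $v_0\le Ce^{2k\tau}$ and $v_1\le C$, so $\det V\le Ce^{2k\tau}\sigma^{2k}$. It follows that $V\in\cV(a)$ for large $k$. For $x=Xe_j$,
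\[
x^TU^{-1}x=(1-\varphi^2)x_1^2+\sum_{t=2}^k(x_t-\varphi x_{t-1})^2,
\]
which is $O(1/k)$ for every $j$ and $O(e^{-2k\tau})$ for $j=0$. By~\eqref{eq:sebounds}, $\omega_k(e_j,a)\ge ck$ and $\omega_k(e_0,a)\ge ce^{k\tau}$. Therefore $a^*(e_j)=a^*$ and $k^{-1}\log\omega_k(e_0,a)\to a-a^*$. The last assertion now follows from Theorem~\ref{th:main}.
\end{proof}

\paragraph*{Proof of Corollary~\ref{cor:ma}}
\begin{proof}
In case (a), each $V$ has a spectral density $\sigma^2|\vartheta(e^{i\nu})|^2/(2\pi)$, where $\sigma^2$ is the innovation variance and $\vartheta$ is a polynomial of degree at most $p$, with $\vartheta(0)=1$ and no zeros in the open unit disc. Then $\lambda_1(V)\le4^p\sigma^2$ and $\det V\ge\sigma^{2k}$. Hence $\lambda_1(V)$ is bounded on $\cV(a)$, uniformly in $k$, and $a^*(e_j)=\infty$ by~\eqref{eq:sebounds}. In case (b), $\cV$ contains $\Sigma+\lambda\one\one^T$ for all $\lambda\ge0$, so the proof of Corollary~\ref{cor:mixed}(ii) applies with $j=0$.
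\end{proof}

\paragraph*{Proof of Theorem~\ref{th:finite}}
\begin{proof}
Put $\epsilon=m/n$ and $\Delta=\Delta(\epsilon)$, and assume that $\beta_0=0$. All statements hold with probability one.

\emph{Case (A).}
Scale the errors to have variance $1/(1-\phi^2)$. Let $V$ have coefficient $\varphi$ and innovation variance $\sigma^2$, and put $\psi=1-\varphi^2$. Then $\det V=\sigma^{2k}/\psi$ and
\[
k\sigma^2\|y_i-\beta\one\|_V^2=\psi(u_{i1}-\beta)^2+\sum_{t=2}^k\big(u_{it}-\varphi u_{i,t-1}-(1-\varphi)\beta\big)^2 .
\]
By the ergodic theorem, uniformly in $\beta$, $\varphi$ and the original subjects $i$,
\begin{equation}\label{eq:N}
\sigma^2\|y_i-\beta\one\|_V^2=(1+o(1))N,\qquad
N=1+\frac{(\varphi-\phi)^2}{1-\phi^2}+\beta^2\Big((1-\varphi)^2+\frac\psi k\Big).
\end{equation}
Indeed, after division by $k$ the two cross terms are at most $k^{-1/2}(u_{i1}^2+\beta^2\psi/k)$ and $o(1)(1+\beta^2(1-\varphi)^2)$ in absolute value. At $\varphi=1$ the first two terms of $N$ add up to $e^{2a^*}$.

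Whatever the replacements, the fit $\beta=0$, $\varphi=\phi$ is feasible for some $\sigma=1/s_1+o(1)$. At any feasible point some retained subject has distance at most $s_2$. We may therefore restrict the minimization to feasible points with
\begin{equation}\label{eq:fin}
1\le N\le(s_2^2+o(1))\sigma^2,\qquad\sigma^{2k}/\psi\le(1/s_1+o(1))^{2k}.
\end{equation}
These inequalities confine $(\beta,V)$ to a compact set, so solutions exist and satisfy~\eqref{eq:fin}. In particular $N\le e^{2\Delta}+o(1)$.

Suppose that $|\beta|\to\infty$ along a sequence of solutions with $k\to\infty$. Since $N$ is bounded, $\varphi\to1$ and $N\ge e^{2a^*}-o(1)$. This forces $\Delta\ge a^*$, which proves (i). Along such a sequence $\sigma\ge e^{a^*}/s_2-o(1)$, so by~\eqref{eq:fin},
\[
\beta^2\le kN/\psi\le e^{2k(\Delta-a^*+o(1))}.
\]
This is the upper bound in (ii).

For the lower bound, let $0<\tau<\Delta-a^*$ and $\gamma=e^{k\tau}$, and replace $m$ subjects by $\gamma\one$. The fit $\beta=\gamma$, $\psi=1/(k\gamma^2)$, $\varphi>0$ has $N\to e^{2a^*}$, and is feasible for some $\sigma=e^{a^*}/s_2+o(1)$. Every solution therefore has
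\[
\sigma\le(\det V)^{1/(2k)}\le e^{a^*+\tau}/s_2+o(1),\qquad\text{where }e^{a^*+\tau}/s_2<1/s_1 .
\]
By~\eqref{eq:N}, the distances of the retained subjects exceed $s_1$ by a fixed amount. The constraint then keeps the common distance of the new subjects below a constant smaller than one.

At a solution, $\beta$ minimizes the left hand side of the constraint for the given $V$, since otherwise $V$ could be shrunk. Setting the derivative to zero shows that $\beta$ is a weighted average of the values $\one^TV^{-1}y_i/\one^TV^{-1}\one$, where a subject at distance $d$ has weight $\rho'(d)/d$. These weights are non-negative and bounded, and for the new subjects they are bounded away from zero. The vector $V^{-1}\one$ is a positive multiple of $(1,1-\varphi,\ldots,1-\varphi,1)^T$. The value of a retained subject is thus at most $\max_{t\le k}|y_{it}|=O(\sqrt k)$ in absolute value. Hence $\beta\ge c\gamma-O(\sqrt k)$, and it remains to let $\tau\uparrow\Delta-a^*$.

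\emph{Case (B).}
Scale the errors to have variance one, and put $\psi=\sigma^2/(\sigma^2+k\sigma_1^2)\in(0,1]$. Again $\det V=\sigma^{2k}/\psi$, and~\eqref{eq:N} is replaced by
\[
\sigma^2\|y_i-\beta\one\|_V^2=1+o(1)+\psi(\bar y_i-\beta)^2,
\]
where the subject means $\bar y_i$ are bounded. The fit $\beta=0$, $\psi=1/k$ is feasible for some $\sigma=1/s_1+o(1)$. Hence solutions exist and satisfy~\eqref{eq:fin} with $N=1+\psi\min_i(\bar y_i-\beta)^2$, the minimum being over the retained subjects. It follows that $\beta^2\le C/\psi\le e^{2k(\Delta+o(1))}$.

With the same replacements as in case (A), the fit $\beta=\gamma$, $\psi=1/(k\gamma^2)$ is feasible for some $\sigma=1/s_2+o(1)$. The rest of the lower bound is unchanged, with $a^*=0$ and with $V^{-1}\one$ a positive multiple of $\one$.
\end{proof}

\end{document}
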